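\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cw}{\mathbf{c}}
\allowdisplaybreaks

\begin{document}
\title{Explicit Linear-Time Wiretap Codes Against an Eavesdropper Who Adapts and Jams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study finite-alphabet wiretap channels in which an adversary probes the codeword symbols adaptively and in any order, and then uses what she has seen to choose the state sequence of the main channel. Her actions are subject to convex constraints on their empirical distribution. For every input and prefix distribution that satisfies a single-letter non-symmetrizability condition, we construct explicit codes at all rates below the receiver's worst-case mutual information minus the adversary's best-case mutual information. Encoding and decoding take linear time, the maximal error probability and the semantic leakage are exponentially small, and no randomness is shared. The constants depend on the channel and the rate, and are very large. Special cases give linear-time codes at the secrecy capacity of every finite arbitrarily varying wiretap channel, and at the capacity of every state-constrained arbitrarily varying channel above its symmetrizability threshold. We also obtain linear-time codes at all secrecy rates of Dey, Jaggi, and Langberg for myopic jammers with convex constraints.
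\end{abstract}

\section{Introduction}
The wiretap channel \cite{Wyner,CK} assumes that the statistics of the eavesdropper's channel are known. Type~II \cite{OW,GCP,NY}, compound \cite{Liang}, and arbitrarily varying \cite{BBS,WNB} models weaken this assumption. Chou \cite{Chou} gave one explicit coding scheme for all three kinds of uncertainty on the eavesdropper's channel, and left open the case of an arbitrarily varying main channel.

In these models the adversary commits to her choices before she observes anything. An adversary who really controls the channel need not do so. She can decide where to listen next from what she has heard, and she can then jam accordingly. This defeats the usual explicit constructions. A public hash seed is no longer independent of the tapped positions. A concatenated code fails, because she can concentrate her budget on some of the inner blocks. A secret interleaver would prevent this, but its description must then be sent through the very channel that she reads and jams.

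We make the following contributions. (i) We give one construction for adversaries who both adapt and jam, over arbitrary finite alphabets. It achieves the natural single-letter secrecy rate whenever a non-symmetrizability condition holds. (ii) The construction runs in linear time, and its error probability and leakage are exponentially small. (iii) It applies to noisy main channels and prefix channels, which the non-constructive secrecy results of \cite{DJL} for myopic jammers exclude. (iv) By specialization, it answers the open problem of \cite{Chou}, and it is optimal for several other models.

Our approach is to use an interleaver whose description is never sent separately. It consists of linearly many independent permutations of constant size, and the receiver finds each piece by local search. Constant-length inner codes approximate an i.i.d.\ input, so that the adversary learns almost nothing about where an inner codeword lies until she has read too much of it. There are two main difficulties. First, she does locate a constant fraction of the inner codewords, and each discovery helps her search for the others. We show by a stopping-time argument that the discoveries do not cascade. Second, local search also returns codewords that she has forged. We remove these by running the decoding rule of Csisz\'ar and Narayan \cite{CN} on many constant-size sets of positions, with random labels that prevent forged and genuine codewords from being mixed.

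Section~\ref{sec:model} gives the model and reviews earlier work. Section~\ref{sec:results} states our results, and Section~\ref{sec:scheme} describes the coding scheme. Sections~\ref{sec:proof} and~\ref{sec:cors} contain the proofs, and Section~\ref{sec:concl} concludes.

\section{Notation}
Logarithms are to base two, $H_b$ is the binary entropy, and $[n]\triangleq\{1,\dots,n\}$. We write $\mathbb{D}$ for the Kullback--Leibler divergence and $\V(p,p')\triangleq\sum_x|p(x)-p'(x)|$. Distances between distributions, or between sets of distributions, are measured with $\V$. The type of a sequence is its empirical distribution. Running times refer to a unit-cost RAM, on which a draw from a fixed finite distribution is one operation.

\section{Model and known results}\label{sec:model}
Let $\mathcal{X},\mathcal{Y},\mathcal{Z}$ be finite alphabets and $\mathfrak{S}$ a finite set of states. The main channel is $W(y|x,s)$. The adversary has a finite set of \emph{probes} $a$, each of which is a channel $V_a(z|x)$. The \emph{history} of a position is the list $h=(a_1,z_1,\dots,a_r,z_r)$ of the probes applied to it and their outcomes. The model specifies which probes are allowed after each history, and a bound $D$ on $r$.

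An \emph{attack} on a codeword $x^N$ proceeds in steps. In each step the adversary picks a position $i$ and an allowed probe $a$, and observes a fresh sample of $V_a(\cdot|x_i)$. In the final step she picks $s^N\in\mathfrak{S}^N$, and the receiver observes independent outputs $Y_i\sim W(\cdot|x_i,s_i)$. Every choice may depend on the code, on her coins, and on all earlier outcomes. Her \emph{view} $\tau$ is the list of her choices and outcomes. The \emph{record} of position $i$ is $\omega_i\triangleq(h_i,s_i)$.

A \emph{budget} is a closed convex set $\cK$ of distributions on records. An attack respects $\cK$ if the type of $\omega^N$ always lies in $\cK$. We fix two budgets $\cK_J\subseteq\cK_E$, one for reliability and one for secrecy. When they are equal, the jammer is the eavesdropper. When $\cK_J$ forbids all probes, the jammer is oblivious.

\begin{defn}
A rate $R$ is \emph{achieved in linear time} if there are $c>0$ and, for all large $N$, a stochastic encoder and a deterministic decoder for messages of at least $NR$ bits, such that the following hold.
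\begin{itemize}
\item For every message and every attack that respects $\cK_J$, the error probability is at most $2^{-cN}$.
\item For every distribution of the message $M$ and every attack that respects $\cK_E$, $I(M;\tau)\le 2^{-cN}$.
\item Encoding and decoding take time $O(N)$, after deterministic preprocessing in time polynomial in $N$. They may use finite tables that do not depend on $N$.
\end{itemize}
\end{defn}
The randomness of the encoder is private. In the first item the attack may depend on the message.

We next define the single-letter quantities. Fix a distribution $q_{UX}$ on a finite set $\mathcal{U}\times\mathcal{X}$, with $q_U$ positive. Let $V(h|x)\triangleq\prod_t V_{a_t}(z_t|x)$, and let $\Omega$ be the set of records whose history satisfies $\sum_x q(x)V(h|x)>0$. For $\omega=(h,s)\in\Omega$, define
\[
q(u,x,y|\omega)\propto q(u,x)\,V(h|x)\,W(y|x,s),
\]
and $q(z|h,a)\triangleq\sum_x q(x|h)V_a(z|x)$. Consider a randomized attack on a single symbol $X\sim q_X$. The laws $Q$ of its record are exactly the distributions on $\Omega$ that satisfy
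\begin{equation}\label{eq:flow}
Q[h,a,z]=Q[h,a]\,q(z|h,a)\quad\text{for all }h,a,z,
\end{equation}
where $Q[\cdot]$ is the mass of the records with the given prefix. Let $\cQ_J$ and $\cQ_E$ be the sets of such laws that lie in $\cK_J$ and $\cK_E$. We assume $\cQ_J\ne\emptyset$. Under the joint law $Q(\omega)q(u,x,y|\omega)$, define
\[
I_B\triangleq\min_{Q\in\cQ_J}I(U;Y),\qquad I_E\triangleq\max_{Q\in\cQ_E}I(U;\omega).
\]

\begin{defn}\label{def:sym}
Let $\cC$ be the compact set of distributions
\[
P(u,u',y)=\sum_{\omega}Q(\omega)K(u'|\omega)q(u,y|\omega),
\]
where $Q\in\cQ_J$ and $K$ is any channel from $\Omega$ to $\mathcal{U}$. Let $\cC^{\mathsf{T}}$ be obtained from $\cC$ by exchanging $u$ and $u'$. We call $q_{UX}$ \emph{non-symmetrizable} if $\cC\cap\cC^{\mathsf{T}}=\emptyset$.
\end{defn}
In words, the receiver can tell the sender's symbols from symbols that the jammer computed from her records. This is a version of the condition of \cite{CN} for an informed jammer. Related conditions appear in \cite{Budkuley}.

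We now recall the known rates for some special cases.

\begin{thm}[\cite{Chou}]\label{th:chou}
Let $X$ and $U$ be binary and let the main channel be fixed. Suppose that the eavesdropper observes each symbol through one of the channels $V_a$ and taps a fraction $\alpha$ of each coding block, with all choices made in advance. If $a$ is constant, or if there is a best channel for her, then explicit codes achieve strong secrecy at the rate
$I(U;Y)-\alpha I(U;X)-(1-\alpha)\max_a I(U;Z_a)$.
\end{thm}

A channel $\sigma(s|x)$ \emph{symmetrizes} $W$ if $\sum_s W(y|x,s)\sigma(s|x')$ is symmetric in $(x,x')$ for all $y$. Let $f(x)$ and $l(s)$ be costs with minimum zero, and let $\Lambda_0(p)$ be the least value of $\sum_{x,s}p(x)\sigma(s|x)l(s)$ over such $\sigma$, or $+\infty$ if there is none.

\begin{thm}[\cite{CN}]\label{th:cn}
Let the jammer be oblivious, and let the input and state costs per letter be at most $\Gamma>0$ and $\Lambda>0$. If $\Lambda_0(p)>\Lambda$ for some $p$ with $\mathbb{E}_pf\le\Gamma$, then the average-error capacity is
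\[
\max_{p:\ \mathbb{E}_pf\le\Gamma,\ \Lambda_0(p)\ge\Lambda}\ \ \min_{Q:\ \mathbb{E}_Ql\le\Lambda} I(X;Y).
\]
\end{thm}

\begin{thm}[{\cite[Theorem III.6]{DJL}}]\label{th:djl}
Suppose that the adversary sees the output $Z^N$ of a memoryless channel and then chooses a state sequence of constrained type. Suppose that $Y$ is a function of $(X,S)$ and that
\begin{equation}\label{eq:djl}
\max_Q H(X|Y,S)+\max_Q H(Y|X)<H(X|Z).
\end{equation}
Then the rate $\min_Q I(X;Y)-I(X;Z)$ is achievable with weak secrecy.
\end{thm}

\begin{thm}[\cite{Wang}]\label{th:wang}
If the adversary reads a fraction $\alpha$ of the bits and then flips a fraction $p<1/2$, the rate $1-H_b(p)-\alpha$ is achievable with semantic security.
\end{thm}

Theorems~\ref{th:cn}--\ref{th:wang} are proved with unstructured random codes, as is the multi-letter capacity formula for arbitrarily varying wiretap channels \cite{WNB}. The closest efficient construction is that of Guruswami and Smith \cite{GS}. It achieves the capacity of the binary channel with oblivious additive errors in polynomial time, by hiding the description of a secret permutation in the codeword. Polynomial-time codes are also known for a class of oblivious channels \cite{DJLSZ}, for myopic binary erasures \cite{Li}, and for read-and-write adversaries over large alphabets \cite{WSN}. In the setting of Theorem~\ref{th:wang}, the pseudolinear codes of \cite{Ruz} can be encoded efficiently, and efficient decoding is listed there as open. For secret sharing with one-bit shares, \cite{Lin} reaches the optimal rate against non-adaptive adversaries and leaves the adaptive case open.

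Our approach differs from \cite{GS} in having no global seed and no control blocks. We borrow the use of expanders to spread symbols from \cite{AEL}, the use of secret permutations from \cite{Ahlswede,GS}, and soft covering with doubly exponential confidence from \cite{GCP}.

\section{Statement of main results}\label{sec:results}
\begin{thm}\label{th:main}
If $q_{UX}$ is non-symmetrizable, then every rate $0<R<I_B-I_E$ is achieved in linear time. Moreover, all codewords can be made to have type within any prescribed positive distance of $q_X$.
\end{thm}

The theorem is proved in Section~\ref{sec:proof}. Some condition like Definition~\ref{def:sym} is needed, since a symmetrizable channel with an unconstrained oblivious jammer has capacity zero even if $I_B>0$. We do not claim that the condition is necessary, or that $I_B-I_E$ is optimal, for every channel. The following consequences are proved in Section~\ref{sec:cors}.

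\begin{cor}\label{cor:avwc}
Let the jammer be oblivious and unconstrained, and suppose that no channel symmetrizes $W$. Let the eavesdropper probe each position at most once, adaptively, with one of the channels $V_a$ or with one of $\alpha N$ noiseless taps. Then, for every $q_{UX}$, every positive rate below
\[
\min_{Q}I(U;Y)-\alpha I(U;X)-(1-\alpha)\max_a I(U;Z_a)
\]
is achieved in linear time. Also, every positive rate below the secrecy capacity of a finite arbitrarily varying wiretap channel is achieved in linear time.
\end{cor}
Thus Theorem~\ref{th:chou} extends to adaptive choices, a global tap budget, and an arbitrarily varying main channel, and it needs no best channel for the eavesdropper.

\begin{cor}\label{cor:cn}
Under the hypotheses of Theorem~\ref{th:cn}, every positive rate below the capacity is achieved in linear time.
\end{cor}

\begin{cor}\label{cor:myopic}
Suppose that the adversary sees the output $Z^N$ of a memoryless channel and then chooses a state sequence whose type lies in a closed convex set. Let $W$ be arbitrary. Every positive rate below $\min_QI(U;Y)-I(U;Z)$ is achieved in linear time if
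\begin{equation}\label{eq:simple}
\max_Q I(Z,S;Y)<\min_Q I(U;Y),
\end{equation}
or if $U=X$ and \eqref{eq:djl} holds.
\end{cor}
The use of a prefix channel here is left open in \cite[Remark III.7]{DJL}. When $Z$ is the output of a binary symmetric channel with crossover probability $p'\in(p,1/2]$ and the adversary flips $pN$ bits, the corollary gives all rates below $H_b(p')-H_b(p)$. This is the secrecy capacity \cite[Theorem III.3]{DJL}.

\begin{cor}\label{cor:binary}
Let the adversary adaptively read $\alpha N$ bits of a binary codeword.
\begin{enumerate}
\item Suppose that she then flips at most $pN$ bits, $p<1/2$. If $\rho\in[0,1/2]$ and $(1-2\rho)(1-2p)>\alpha$, every positive rate below
\[
1-H_b(\rho+p-2\rho p)-\alpha\,(1-H_b(\rho))
\]
is achieved in linear time. The choice $\rho=0$ is allowed whenever $1-H_b(p)-\alpha>0$.
\item If she instead erases at most $pN$ bits, every positive rate below $1-p-\alpha$ is achieved in linear time.
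\end{enumerate}
\end{cor}
The second item gives secret sharing with one-bit shares against adaptive adversaries, at the rate shown to be optimal in \cite{Lin}.

\section{Coding scheme}\label{sec:scheme}
\subsection{Parameters}\label{sec:param}
For a history $h$, let $\Delta(h)\triangleq\mathbb{D}(q_{U|h}\|q_U)$, so that $I(U;\omega)=\mathbb{E}_Q\Delta$. Let $C\ge1$ bound $|\log(q(u|h)/q(u))|$ over all pairs with $q(u|h)>0$. Then $0\le\Delta\le C$. We choose constants in the order
\[
\epsilon,\quad \zeta,\quad d_0,\quad \eta,\quad d,\quad b.
\]
First, $\epsilon\in(0,1/4)$ satisfies $(1-2\epsilon)(I_B-I_E-12\epsilon)>R$. It determines the constants $\delta_0,\delta_1$ of Lemma~\ref{lem:outer}. Next, $\zeta>0$ is so small that:
\begin{itemize}
\item $\cC$ and $\cC^{\mathsf{T}}$ are more than $6\zeta$ apart;
\item every law on $\mathcal{U}\times\mathcal{Y}$ within $5\zeta$ of a law induced by some $Q\in\cQ_J$ has mutual information at least $I_B-\epsilon$;
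\item every law within $4\zeta$ of $\cQ_E$ has $\mathbb{E}\Delta\le I_E+\epsilon$.
\end{itemize}
These determine the constant $c_0$ of Lemma~\ref{lem:regular}. Put $\gamma\triangleq\min(\epsilon/C,\zeta/2)$. Choose an even $d_0\ge4$ with $9|\Omega|^3/(d_0\zeta^2)\le\delta_0/8$, and then $\eta\in(0,1/4)$ with
\begin{equation}\label{eq:eta}
\begin{gathered}
2\eta d_0\le\delta_0/8,\qquad 4\eta\le\gamma,\qquad 4C\eta\le c_0,\\
2H_b(2\eta)+4\eta\le\delta_1/2.
\end{gathered}
\end{equation}
Finally, $d$ is a large even integer and $b$ is large given $d$. We put $\ell\triangleq db$, $\delta\triangleq2^{-\epsilon\ell/4}$, and
\[
\theta_0\triangleq\ell(I_E+6\epsilon),\qquad\theta\triangleq\ell(I_E+7\epsilon).
\]
The blocklength is $N=n\ell$ with $n\to\infty$, and $k\triangleq\lceil\eta n\rceil\le2\eta n$. For other $N$, we fill the fewer than $\ell$ leftover positions with a fixed symbol. This moves the type of the remaining records by $O(1/N)$, which Lemma~\ref{lem:regular} tolerates.

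\subsection{Primitives used in the coding scheme}
\noindent\textbf{Primitive 1}: Expanders. For every even $d\ge4$ and all large $n$, one can construct in polynomial time a $d$-regular graph on $[n]$ whose nontrivial eigenvalues are at most $3\sqrt d$ in absolute value \cite{Alon}. If $A$ is the operator that averages over neighbors and $\bar f$ is the mean of $f$, then
\begin{equation}\label{eq:mix}
\sum_j(Af(j)-\bar f)^2\le\frac9d\sum_jf(j)^2 .
\end{equation}
Hence, if each vertex carries a distribution on $\Omega$, the average over the neighbors of $j$ is within $\zeta$ of the overall average for all but a fraction $9|\Omega|^3/(d\zeta^2)$ of the vertices $j$.

The $N$ positions are divided into $n$ \emph{boxes}, and each box into $d$ \emph{slots} of $b$ positions. There are also $n$ \emph{sub-blocks}, each made of $d$ \emph{segments} of $b$ symbols. Boxes and sub-blocks are both indexed by the vertices of a $d$-regular expander. Sub-block $j$ will put one segment in each of the $d$ boxes adjacent to $j$, which we call its boxes. We color the sub-blocks with $d^4+1$ colors, so that two of them differ in color if they share a box or if both share a box with a third.

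We also take a $d_0$-regular expander on the $nd$ slots. Its $nd$ neighborhoods are called \emph{panels}. Each panel has $d_0$ slots, and each slot lies in $d_0$ panels.

\medskip
\noindent\textbf{Primitive 2}: An outer code with weak privacy and weak error correction.

\begin{lem}\label{lem:outer}
There are $\delta_0,\delta_1>0$, depending only on $\epsilon$, with the following property. For each fixed $\mu\ge3$ and all large $n$, there is an explicit stochastic code that maps at least $(\mu-2)((1-2\epsilon)n-1)$ bits to $v=(v_1,\dots,v_n)$, $v_j\in\{0,1\}^\mu$. It is encoded, and decoded from any $\delta_0n$ wrong symbols, in time $O(n)$. For every fixed $\mathcal{A}\subseteq[n]$, the laws of $(v_j)_{j\in\mathcal{A}}$ under any two messages are within $2^{1+|\mathcal{A}|-\delta_1n}$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:outer}.
\end{proof}
We take $\mu\triangleq\lfloor\ell(I_B-I_E-11\epsilon)\rfloor$.

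\medskip
\noindent\textbf{Primitive 3}: An inner code for distribution approximation. A \emph{bin} $m$ is a tuple consisting of a $\mu$-bit symbol, a color, a placement in $[d]^d$, and $dd_0$ labels of $\lceil\sqrt b\rceil$ bits each. Each bin owns $J\triangleq2^{\lceil\ell(I_E+8\epsilon)\rceil}$ \emph{indices}, and each index $e$ has a codeword $\cw_e\in\mathcal{U}^\ell$. For large $b$, the set $\mathcal{E}$ of all indices has size at most $2^{\ell(I_B-2\epsilon)}$.

Let $\cT\subseteq\mathcal{U}^\ell\times\mathcal{Y}^\ell$ consist of the pairs whose joint type is within $5\zeta$ of a law induced by some $Q\in\cQ_J$. For $U'\sim q_U^\ell$ and every $y$, the method of types gives
\begin{equation}\label{eq:pack}
|\mathcal{E}|\cdot\Prob[(U',y)\in\cT]\le\delta^2 .
\end{equation}

For $u\in\mathcal{U}^\ell$ and $\omega\in\Omega^\ell$, define the \emph{load}
\[
L(u,\omega)\triangleq\sum_{i=1}^\ell\log\frac{q(u_i|h_i)}{q(u_i)} .
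\]
It depends only on the histories, so it is also defined during an attack. We write $q(\cdot|\omega)$ for the product law of $(U,X,Y)$ given $\omega$. For a bin $m$, define a measure on triples $(e,x,y)$ with $e$ in $m$ by
\[
\nu_{\omega,m}(e,x,y)\triangleq\frac{2^{L(\cw_e,\omega)}}{J}\,\mathbf{1}\{L(\cw_e,\omega)\le\theta\}\,q(x,y|\cw_e,\omega).
\]
We apply it to events about $(U,X,Y)$ by setting $U=\cw_e$.

For $i\in[d]$ and $u'\in\mathcal{U}^b$, let $T$ be the joint type of $u'$ and the $i$-th segment of $\omega$. Let $E_{i,u'}$ be the event that, on this segment, the joint type of $(\omega,u',U,X,Y)$ is farther than $\zeta$ from $T(\omega,u')q(u,x,y|\omega)$. By Hoeffding's inequality, for some $c>0$ and large $b$,
\begin{align}
q(E_{i,u'}|\omega)&\le2^{-cb},\label{eq:h1}\\
q(L>\theta_0|\omega)&\le2^{-c\ell}\ \text{ if }\textstyle\sum_i\Delta(h_i)\le\ell(I_E+5\epsilon).\label{eq:h2}
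\end{align}

The decoder will also examine words assembled from several sub-blocks. A \emph{splice} consists of $r\le d$ sequences $\omega^1,\dots,\omega^r\in\Omega^\ell$ and a rule that builds $y^*\in\mathcal{Y}^\ell$ from words $y^1,\dots,y^r$. The rule makes each segment of $y^*$ either a fixed string or a specified segment of one of these words. Let $\psi(u')$ be the probability that $(u',y^*)\in\cT$ when the words $y^t\sim q(\cdot|\omega^t)$ are independent. An index $e$ is \emph{predictable} for the splice if $\psi(\cw_e)>\delta$.

\begin{lem}\label{lem:inner}
For fixed $d$ and large $b$, there are codewords with the following properties.
\begin{enumerate}
\item Let $E$ be the sure event, the event $\{L>\theta_0\}$, or an event $E_{i,u'}$. For all $\omega$ and $m$,
\[
\big|\nu_{\omega,m}(E)-q(E\cap\{L\le\theta\}\,|\,\omega)\big|\le\delta .
\]
\item Every splice has at most $\ell^2$ predictable indices.
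\item Fix a splice and distinct bins $m_1,\dots,m_r$. Consider the event that $(\cw_e,y^*)\in\cT$ for some $e\notin\{e_1,\dots,e_r\}$ that is not predictable. Under $\prod_t\nu_{\omega^t,m_t}(e_t,x^t,y^t)$, it has mass at most $\sqrt\delta$.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix~\ref{app:inner}.
\end{proof}

\subsection{Encoding}
\begin{enumerate}
\item Encode the message into $v$ with the outer code.
\item In each box, assign the $d$ slots to the $d$ adjacent sub-blocks by a uniformly random bijection, independently across boxes. The \emph{placement} $\pi_j\in[d]^d$ lists the slots that sub-block $j$ receives.
\item For each panel $g$, draw an independent uniform label $\kappa_g$ of $\lceil\sqrt b\rceil$ bits.
\item Let $m_j$ be the bin consisting of $v_j$, the color of $j$, the placement $\pi_j$, and, for each slot of $j$, the labels of the $d_0$ panels that contain it. Draw $e_j$ uniformly from $m_j$, independently across $j$.
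\item Write the segments of $\cw_{e_j}$ in the slots of $j$, and pass each symbol through $q_{X|U}$.
\end{enumerate}

\subsection{Decoding}
For sequences $u,u',y$ of equal length, we say that $u$ \emph{beats} $u'$ if the joint type of $(u,u',y)$ is within $3\zeta$ of $\cC$. By the choice of $\zeta$, two sequences cannot beat each other.
\begin{enumerate}
\item An \emph{entry} of sub-block $j$ is an index $e$ whose bin has the color of $j$ and satisfies $(\cw_e,y^*)\in\cT$. Here $y^*$ is the received word in the slots that the placement of this bin selects among the boxes of $j$. The entry \emph{claims} these slots. For each of them it names a segment, and a label for every panel containing the slot. List all entries.
\item A \emph{reading} of a panel $g$ chooses, for each slot of $g$, an entry that claims it, such that all the chosen entries name the same label for $g$. The named segments form a word in $\mathcal{U}^{d_0b}$. Select the reading, if there is one, whose word beats the words of all other readings, given the received word on $g$.
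\item For each slot of its panel, a selected reading casts one vote for the entry chosen there. Each sub-block takes its entry with the most votes and outputs the $\mu$-bit symbol of that entry.
\item Decode these $n$ symbols with the outer code.
\end{enumerate}

\textbf{High-level description of the coding scheme}: The first expander ensures that the boxes of most sub-blocks receive an average share of the attack. The secret bijections ensure that the sub-block itself receives an average share of the attack on its boxes. Most inner codewords are therefore hidden from the adversary and listed by the receiver. Forged entries may be as numerous as genuine ones, but the adversary could have predicted them. They therefore carry wrong labels and cannot be combined with genuine entries. The second expander ensures that most panels also receive an average share of the attack, and on such a panel the genuine reading beats every predictable one.

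\section{Proof of Theorem \ref{th:main}}\label{sec:proof}
By conditioning on the adversary's coins, we may assume that her attack is deterministic. Let it respect $\cK\in\{\cK_J,\cK_E\}$, and let $\cQ$ be the corresponding set $\cQ_J$ or $\cQ_E$. Time counts the steps of the attack, and a \emph{partial view} is a prefix of the view. We write $\omega^{(j)}$ for the records, or the current histories, in the slots of sub-block $j$. The load of $j$ is $L(\cw_{e_j},\omega^{(j)})$.

\subsection{Distribution induced by the encoder}
Let $\Prob_0$ be the law of the view when the input is i.i.d.\ $q_X$.

\begin{lem}\label{lem:identity}
Given $v$, the labels, and the placements, every partial view $\tau$ satisfies
\begin{equation}\label{eq:identity}
\Prob[\tau,e_1,\dots,e_n]=\Prob_0[\tau]\prod_{j=1}^n\frac{2^{L(\cw_{e_j},\omega^{(j)})}}{J}.
\end{equation}
Given also a complete view and the indices, the pairs $(X_i,Y_i)$ are independent with laws $q(x,y|u_i,\omega_i)$, where $u_i$ is the symbol written at position $i$.
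\end{lem}
\begin{proof}
Given $x^N$, a partial view consistent with the attack has probability $\prod_iV(h_i|x_i)$, whatever the order of the probes. Both claims follow from Bayes' rule, since
\[
\frac{\sum_xq(x|u)V(h|x)}{\sum_xq(x)V(h|x)}=\frac{q(u|h)}{q(u)} .\qedhere
\]
\end{proof}

Let $F_\beta(t)$ be the sum of $\Delta(h_i)$ over the positions of box $\beta$ at time $t$. A partial view up to time $t$ is \emph{irregular} if
\[
\sum_\beta\max_{t'\le t}F_\beta(t')>N(I_E+2\epsilon),
\]
or if it is complete and the type of $\omega^N$ is farther than $\zeta$ from $\cQ$. Every extension of an irregular view is irregular.

\begin{lem}\label{lem:regular}
There is $c_0>0$, independent of $d$ and $b$, such that for large $\ell$ and $N$ the complete view is irregular with $\Prob_0$-probability at most $2^{-c_0N}$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:regular}.
\end{proof}

\subsection{Few sub-blocks are compromised}
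At the end of the attack, a sub-block is \emph{balanced} if the type of $\omega^{(j)}$ is within $4\zeta$ of $\cQ$. It is \emph{compromised} if it is not balanced or its load exceeds $\theta$. The next lemma is the core of the proof.

\begin{lem}\label{lem:core}
Fix $v$ and the labels. With probability at least $1-2^{1-n}$, the view is regular and fewer than $k$ sub-blocks are compromised.
\end{lem}
\begin{proof}
The \emph{checkpoints} of sub-block $j$ are the times at which the number of probes made in its $d$ boxes reaches a multiple of $b$, together with the final time. There are at most $d^2D+1$ of them, and they are determined by the view. We say that $j$ \emph{breaks} at its first checkpoint at which its load exceeds $\theta_0$, or at the final time if it has not broken earlier and is not balanced.

A probe changes a load by at most $2C$, and $2Cb\le\epsilon\ell$ for large $d$. Hence the load of a sub-block is at most $\theta$ up to and including the time at which it breaks. In particular, every compromised sub-block breaks. Order the breaks by time, and then by $j$. Let $T$ be the time of the $k$-th break, or the final time if there is no such break. We bound the probabilities of two events, whose complements together imply the claim.

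\emph{Step 1: the view is irregular at time $T$.} Consider the shortest irregular prefix. When it occurs, all but at most $k$ sub-blocks have load at most $\theta$. Sum \eqref{eq:identity} over the indices. A sub-block with load at most $\theta$ contributes a factor of at most $1+\delta$, by Lemma~\ref{lem:inner}(1), and any other contributes at most $2^{C\ell}$. There are at most $2^n$ choices for the exceptional set. By Lemma~\ref{lem:regular} and \eqref{eq:eta}, the event has probability at most
\[
2^n\,2^{C\ell k}(1+\delta)^n\,2^{-c_0N}\le4^n2^{-c_0N/2}\le2^{-n}
\]
for large $\ell$.

\emph{Step 2: there are $k$ breaks and the view is regular at time $T$.} Let $B$ be the set of the first $k$ sub-blocks to break. We first show that many of these breaks are unlikely.

Call $j$ \emph{exposed} at time $t$ if the average of $F_\beta(t)/\ell$ over its boxes exceeds $I_E+3\epsilon$, or if $t$ is final and the type of the records in its boxes is farther than $2\zeta$ from $\cQ$. Apply \eqref{eq:mix} to $\max_{t\le T}F_\beta(t)/\ell$ and to the types of the boxes. By regularity, the number of sub-blocks exposed at some time $t\le T$ is at most
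\[
\Big(\frac{9C^2}{d\epsilon^2}+\frac{9|\Omega|^3}{d\zeta^2}\Big)n\le\frac k2
\]
for large $d$.

Call $j$ \emph{crowded} if members of $B$ own more than a fraction $\gamma$ of the slots in its boxes. This fraction is $A^2\mathbf{1}_B(j)$, so it depends only on $B$. Its mean is $k/n\le\gamma/2$. Two applications of \eqref{eq:mix} show that at most $(9/d)^2\,4k/\gamma^2\le k/4$ sub-blocks are crowded, for large $d$.

Thus some $B_0\subseteq B$ with $|B_0|\ge k/4$ consists of sub-blocks that are neither crowded nor exposed when they break. A \emph{guess} specifies $B$, $B_0$, and, for each $j\in B$, the checkpoint at which $j$ breaks. There are at most
\begin{equation}\label{eq:guesses}
(3/\eta)^k\,2^k\,(d^2D+1)^k
\end{equation}
guesses. This bound does not depend on $b$.

Fix a guess in which no member of $B_0$ is crowded, and stop the view when the last guessed checkpoint is reached. If the guess is correct, all sub-blocks outside $B$ then have load at most $\theta$. Sum \eqref{eq:identity} over their indices, using Lemma~\ref{lem:inner}(1), and average over their placements. The guess is correct with probability at most $(1+\delta)^{n-k}$ times
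\begin{equation}\label{eq:mass}
\sum\Prob_0[\tau]\,\Prob[(\pi_j)_{j\in B}]\prod_{j\in B}\frac{2^{L(\cw_{e_j},\omega^{(j)})}}{J}\,\chi_j .
\end{equation}
The sum is over stopped views $\tau$ and over $(\pi_j,e_j)_{j\in B}$, with $e_j$ in $m_j$. Note that $m_j$ is determined by $\pi_j$, since $v$ and the labels are fixed. The factor $\chi_j$ is an indicator evaluated at the guessed checkpoint of $j$. It requires that the load be at most $\theta$ and, if $j\in B_0$, that $j$ be unexposed and meet the condition for breaking.

The sum \eqref{eq:mass} is the total weight of the following sequential process. Run the attack, answering each probe according to $q(z|h,a)$. When the guessed checkpoint of some $j\in B$ arrives, draw $\pi_j$ from its conditional law given the placements drawn so far. Then choose $e_j$ with weight $\chi_j2^{L}/J$, where $L$ is the load at that time. From then on, answer the probes in the slots of $j$ according to $q(z|u,h,a)$, where $u$ is the symbol of $\cw_{e_j}$ at the probed position. The weights multiply to the summand of \eqref{eq:mass}, because each later probe multiplies $2^L$ by $q(z|u,h,a)/q(z|h,a)$.

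Whatever the past, the choice of $(\pi_j,e_j)$ has total weight at most $1+\delta$, by Lemma~\ref{lem:inner}(1). Now let $j\in B_0$, and suppose that it is unexposed, since otherwise the weight is zero. Its $d$ slots are independent, and each is uniform among the slots of its box that have not yet been drawn. Removing a fraction $\gamma_\beta$ of the slots of box $\beta$ moves the mean of $\Delta$ by at most $C\gamma_\beta$ and the type by at most $2\gamma_\beta$. The average of $\gamma_\beta$ over the boxes of $j$ is at most $\gamma$, as $j$ is not crowded.

Apply Hoeffding's inequality to these $d$ slots. For large $d$, except with probability $2^{-c_1d}$, the sum of $\Delta$ over the slots of $j$ is at most $\ell(I_E+5\epsilon)$ and, if the checkpoint is final, $j$ is balanced. Here $c_1>0$ does not depend on $d$ or $b$. Outside this exceptional event, $j$ can break only through $L>\theta_0$. By \eqref{eq:h2} and Lemma~\ref{lem:inner}(1), that has weight at most $2^{-c\ell}+\delta$. So for large $b$, the choice for $j\in B_0$ has total weight at most $3\cdot2^{-c_1d}$.

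Each guess is therefore correct with probability at most $(1+\delta)^n(3\cdot2^{-c_1d})^{k/4}$. Multiplying by \eqref{eq:guesses} and using $k\ge\eta n$ gives at most $2^{-n}$ for large $d$.
\end{proof}

\subsection{Reliability}
Let $\cQ=\cQ_J$, and from now on let $B$ be the set of compromised sub-blocks. We condition on the following data: $v$, all placements, $\tau$, $B$, the labels of the panels that meet a slot of $B$, and the indices, inputs, and outputs of the sub-blocks in $B$. By Lemma~\ref{lem:core}, we may assume that $\tau$ is regular and $|B|<k$.

By Lemma~\ref{lem:identity}, the conditional law of everything else is proportional to the uniform law of the remaining labels times $\prod_{j\notin B}\nu_{\omega^{(j)},m_j}$. For $j\notin B$, the mass of $\nu_{\omega^{(j)},m_j}$ is within $\delta$ of
\[
p_j\triangleq q(L\le\theta\,|\,\omega^{(j)}),
\]
whatever the bin. Also $p_j\ge3/4$ by \eqref{eq:h2}, since $j$ is balanced. Let $\Prob^*$ be the law under which the remaining labels are uniform and, given them, the sub-blocks outside $B$ are independent with the normalized laws $\nu_{\omega^{(j)},m_j}$. Then the conditional law is at most
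\begin{equation}\label{eq:dom}
\Big(\frac{3/4+\delta}{3/4-\delta}\Big)^n\,\Prob^*\le2^n\,\Prob^* .
\end{equation}

A panel is \emph{clean} if it contains no slot of $B$ and the type of its records is within $2\zeta$ of $\cQ_J$. By regularity, the choice of $d_0$, and \eqref{eq:eta}, at most a fraction $\delta_0/8+2\eta d_0\le\delta_0/4$ of the panels are not clean.

Each sub-block $j$ and placement $\pi\in[d]^d$ define a splice, which describes the received word in the slots selected by $\pi$. Slots owned by $B$ give fixed strings. The other slots come from sub-blocks outside $B$, which have distinct colors and hence distinct bins. The predictable indices of this splice are determined by the conditioning. Call the index $e_j$ of a sub-block $j\notin B$ its \emph{genuine} entry.

Fix a clean panel $g$. Call $(j,\pi)$ \emph{relevant} if it selects a slot of $g$. There are at most $d_0d^{d+1}$ relevant pairs. Consider four events.
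\begin{itemize}
\item[(a)] For the owner $j$ of some slot of $g$, the index $e_j$ is not an entry of $j$.
\item[(b)] For some relevant $(j,\pi)$, an entry of $j$ with placement $\pi$ is neither genuine nor predictable.
\item[(c)] A predictable index of a relevant pair has a label equal to $\kappa_g$.
\item[(d)] For some slot of $g$, holding the $i$-th segment of its owner, the owner's event $E_{i,u'}$ occurs for a segment $u'$ of the codeword of a predictable index of a relevant pair.
\end{itemize}
The $\Prob^*$-probability of each event tends to zero as $b\to\infty$, uniformly in the conditioning, for the following reasons.

For (a), the owner is balanced. So its codeword and output lie in $\cT$ unless $E_{i,u'}$ occurs for some $i$ and a constant sequence $u'$. Now use \eqref{eq:h1} and Lemma~\ref{lem:inner}(1).

For (b), use Lemma~\ref{lem:inner}(3), which loses a factor of at most $2^d$ under normalization. That lemma excludes the indices sent by the sub-blocks in the splice. Such an index has the color of $j$ only if it is the genuine entry of $j$.

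For (c), the label $\kappa_g$ is uniform under $\Prob^*$, because $g$ is clean. By Lemma~\ref{lem:inner}(2), it is compared with $O(\ell^2)$ fixed strings. So the probability is $O(\ell^22^{-\sqrt b})$.

For (d), Lemma~\ref{lem:inner}(1),(2) and \eqref{eq:h1} give the bound $O(\ell^2(2^{-cb}+\delta))$. The implied constants depend on $d$ and $d_0$ only.

Suppose that none of (a)--(d) occurs. By (a), the genuine entries of the owners form a reading of $g$, with label $\kappa_g$. By (b) and (c), a reading with label $\kappa_g$ contains only genuine entries. A genuine entry claims only its own slots, so this reading is unique. A reading with any other label contains no genuine entry, so by (b) all its entries are predictable.

Let $u'$ be the word of such a reading. Averaging (d) over the slots of $g$ shows that the joint type of $(\omega,u',U,Y)$ on $g$ is within $\zeta$ of $T(\omega,u')q(u,y|\omega)$, where $T$ is now the joint type of $(\omega,u')$ on $g$. The first marginal of $T$ is within $2\zeta$ of $\cQ_J$. Hence the joint type of $(U,u',Y)$ is within $3\zeta$ of $\cC$. The genuine reading therefore beats every other reading and is selected.

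Say that a clean panel \emph{fails} if one of (a)--(d) occurs, and let $\epsilon_b\to0$ bound the $\Prob^*$-probability of failure. Under $\Prob^*$, all variables are generated from independent labels and from independent randomness in each sub-block. Each failure event shares such variables with at most $K_0$ others, where $K_0$ does not depend on $b$ or $n$. Any $\delta_0nd/4$ panels thus include at least $\delta_0nd/(4K_0+4)$ whose failures are mutually independent. The $\Prob^*$-probability that $\delta_0nd/4$ or more clean panels fail is at most
\[
2^{nd}\,\epsilon_b^{\,\delta_0nd/(4K_0+4)}\le4^{-n}
\]
for large $b$. By \eqref{eq:dom}, the true conditional probability is at most $2^{-n}$.

Otherwise, at most $\delta_0nd/2$ panels are unclean or fail. If no panel were of this kind, each sub-block would receive $dd_0$ correct votes and no others. Each such panel withholds at most $d_0$ correct votes and casts at most $d_0$ wrong ones. A sub-block can output a wrong symbol only if its withheld and wrong votes total at least $dd_0$. So at most $\delta_0n$ symbols are wrong, and the outer code corrects them. The error probability is at most $3\cdot2^{-n}$.

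\subsection{Security}
Let $\cQ=\cQ_E$. Fix the labels and the placements, which are independent of the message and of $v$. By \eqref{eq:identity} and Lemma~\ref{lem:inner}(1), the probability given $v$ that the view is $\tau$ and the compromised set is $B$ equals
\begin{equation}\label{eq:prod}
\Prob_0[\tau]\prod_{j\in B}\xi_j(v_j)\prod_{j\notin B}\mathbf{1}\{j\text{ balanced}\}\big(p_j+\varphi_j(v_j)\big).
\end{equation}
Here $p_j\in[0,1]$ and the functions $\xi_j,\varphi_j$ depend on $\tau$. They satisfy $|\varphi_j|\le\delta$ and
\[
0\le\xi_j(v_j)\le J^{-1}\sum_{e\text{ in }m_j}2^{L(\cw_e,\omega^{(j)})}.
\]
For every $v$,
\begin{equation}\label{eq:hybrid}
\sum_\tau\Prob_0[\tau]\prod_{j\in B}\xi_j(v_j)\le1 .
\end{equation}
Indeed, the summand is at most the probability of $\tau$ when the sub-blocks in $B$ are encoded and all other inputs are i.i.d.\ $q_X$.

For $|B|<k$, expand the last product in \eqref{eq:prod} over the set $B'$ of sub-blocks that contribute $\varphi_j$. By \eqref{eq:hybrid}, the term indexed by $(B,B')$ has $\ell_1$-norm at most $\delta^{|B'|}$ as a function of $\tau$, for every $v$. The terms with $|B'|>k$ therefore have total norm at most $4^n\delta^k$, which is at most $2^{-n}$ for large $b$.

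A term with $|B'|\le k$ depends on $v$ only through the symbols in the fixed set $B\cup B'$. By Lemma~\ref{lem:outer}, its averages under two messages differ in norm by at most $2^{1+2k-\delta_1n}$. There are at most $2^{2nH_b(2\eta)}$ such terms.

Now average over the labels and placements, and use Lemma~\ref{lem:core} for the event $|B|\ge k$. By \eqref{eq:eta}, any two messages $w,w'$ satisfy
\begin{equation}\label{eq:tv}
\V(P_{\tau|w},P_{\tau|w'})\le2^{2-n}+2^{1-n}+2^{1-\delta_1n/2}.
\end{equation}
The same bound holds for $\varepsilon_0\triangleq\V(P_{M\tau},P_MP_\tau)$, for every message distribution. By \cite[Lemma 1]{CN04}, $I(M;\tau)\le\varepsilon_0\log(|\mathcal{M}|/\varepsilon_0)$, where $\mathcal{M}$ is the message set. This is $2^{-\Omega(N)}$.

\subsection{Rate, complexity, and codeword type}
The rate is at least $(\mu-2)(1-2\epsilon-1/n)/\ell$, which exceeds $R$ for large $b$ and $n$. Apart from the outer code, the encoder and the decoder perform a constant amount of work for each box, sub-block, and panel. The inner code, the set $\cT$, and the relation ``beats'' are tables that do not depend on $N$. The graphs, the coloring, and the outer code are computed in polynomial time.

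Finally, when all histories are empty, the load is zero and $\nu_{\omega,m}$ is the actual law of a sub-block. By \eqref{eq:h1} and Lemma~\ref{lem:inner}(1), each input segment has type within $\zeta$ of $q_X$ with probability tending to one as $b\to\infty$, for every bin. The sub-blocks are independent given their bins. So the type of $X^N$ is within $2\zeta$ of $q_X$, except with probability $2^{-\Omega(N)}$. In the exceptional case, let the encoder send a fixed word whose type is within $2\zeta$ of $q_X$. This adds $2^{-\Omega(N)}$ to the error probability and to \eqref{eq:tv}. Since $\zeta$ may be arbitrarily small, Theorem~\ref{th:main} follows.

\section{Proofs of the corollaries}\label{sec:cors}
We begin with an observation on oblivious jammers. Write $W(y|u,s)\triangleq\sum_xq(x|u)W(y|x,s)$. A member of $\cC\cap\cC^{\mathsf{T}}$ has both of the forms
\begin{multline*}
q(u)\sum_sQ(s)K(u'|s)W(y|u,s)\\
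=q(u')\sum_sQ'(s)K'(u|s)W(y|u',s).
\end{multline*}
Summing over $u$ and $y$ shows that $\sigma(s|u')\triangleq Q(s)K(u'|s)/q(u')$ is a channel. So is $\sigma'(s|u)\triangleq Q'(s)K'(u|s)/q(u)$. Add the displayed identity to the one with $u,u'$ exchanged. This shows that $(\sigma+\sigma')/2$ symmetrizes $W(y|u,s)$. Under $q_U$ it produces the state law $(Q+Q')/2\in\cQ_J$.

\begin{proof}[Proof of Corollary~\ref{cor:avwc}]
A single probe is chosen independently of $X$, so $I_E\le\alpha I(U;X)+(1-\alpha)\max_aI(U;Z_a)$. For each $x$, add to $\mathcal{U}$ a letter of small probability that produces $X=x$ with certainty. This changes the rate by an arbitrarily small amount. A symmetrizer of $W(y|u,s)$, restricted to the new letters, would symmetrize $W$. Hence $q_{UX}$ is non-symmetrizable, and Theorem~\ref{th:main} applies.

For the last claim, the secrecy capacity is zero if $W$ is symmetrizable \cite{CN}. Otherwise, it is at most the limit of
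\[
\frac1r\sup_{q_{UX^r}}\Big(\min_{Q\text{ on }\mathfrak{S}^r}I(U;Y^r)-\max_{s^r}I(U;Z^r_{s^r})\Big)
\]
by \cite[Theorem 6 and Eq.~(15)]{WNB}. Apply the first claim, with $\alpha=0$, to the $r$-fold channel. That channel is not symmetrizable, since fixing the last $r-1$ inputs and taking marginals would give a symmetrizer of $W$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cn}]
Take $U=X$ and allow no probes, so that $I_E=0$. The function $\Lambda_0$ is concave and continuous, or identically $+\infty$. Hence the maximizer in Theorem~\ref{th:cn} is a limit of positive distributions $q_X$ with $\mathbb{E}f<\Gamma$ and $\Lambda_0(q_X)>\Lambda$. These are non-symmetrizable by the observation above. The last sentence of Theorem~\ref{th:main} enforces the input constraint.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:myopic}]
Here $\omega=(Z,S)$ and $I_E=I(U;Z)$. Suppose that $P\in\cC\cap\cC^{\mathsf{T}}$. Then $U'-(Z,S)-Y$ is a Markov chain under some $Q$, and $(U',Y)$ has the law of $(U,Y)$ under some $Q'$. This contradicts \eqref{eq:simple}, by data processing. If $U=X$, it gives
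\begin{align*}
H_{Q'}(Y|X)&\ge H_Q(Y|Z,S)\ge I_Q(X;Y|Z,S)\\
&\ge H(X|Z)-H_Q(X|Y,S),
\end{align*}
which contradicts \eqref{eq:djl}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:binary}]
Write bits as signs, and let $X$ be uniform. For the first item, let $U$ be $X$ flipped with probability $\rho$. Then $I_E\le\alpha(1-H_b(\rho))$, and $\mathbb{E}[UY]\ge(1-2\rho)(1-2p)$ for every $Q$. Fano's inequality gives $I_B\ge1-H_b(\rho+p-2\rho p)$. An unread symbol has $\mathbb{E}[Y|\omega]=0$, so $\mathbb{E}[U'Y]\le\alpha$ on $\cC$. Hence $\cC\cap\cC^{\mathsf{T}}=\emptyset$. The claim about $\rho=0$ follows from $H_b(p)\ge2p$.

For the second item, take $U=X$, so that $I_B\ge1-p$ and $I_E\le\alpha$. A member of $\cC\cap\cC^{\mathsf{T}}$ has $U=U'$ whenever the symbol is not erased. But with probability at least $1-p-\alpha>0$ the symbol is neither read nor erased, and then $U$ is uniform and independent of $U'$. So the intersection is empty.
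\end{proof}

\section{Concluding remarks}\label{sec:concl}
We have shown that, under a single-letter non-symmetrizability condition, an adversary who adapts and jams can be handled by explicit codes with linear running time and exponentially small error and leakage. The codes reach the rate $I_B-I_E$ that one computes from attacks on a single symbol.

The result is asymptotic. The inner code is a table whose size grows very quickly as the rate approaches $I_B-I_E$, and it would be useful to replace it by a structured code, such as the polar codes of \cite{Chou}. We also do not determine the secrecy capacity of the general model. In particular, we leave open which rates are achievable when the best choice of $q_{UX}$ is symmetrizable.

\appendices
\section{Proof of Lemma \ref{lem:outer}}\label{app:outer}
The construction combines a code with a hash function, as in \cite{Cramer}. The hash is a simplified form of the linear-time hashes of \cite{IKOS,DI}, and its seed is reused, as in \cite{BT,Chou}.

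By \cite{Spielman,GI}, there are $\delta_0>0$ and explicit linear codes $\mathrm{Enc}:\mathbb{F}_2^{n'}\to\mathbb{F}_2^n$ with $n'\ge(1-\epsilon)n$ that have XOR circuits of size $O(n)$ and correct $\delta_0n$ errors in linear time. All large lengths are obtained by juxtaposing a bounded number of such codes and reducing $\delta_0$.

Partition $[n]$ into $r\triangleq\lceil\epsilon n\rceil$ groups of size at most $\lceil1/\epsilon\rceil$. For a seed $\sigma\in\mathbb{F}_2^n$, define the linear map $\Phi_\sigma:\mathbb{F}_2^{n'-r}\to\mathbb{F}_2^r$ whose coordinate for a group is the sum of $\sigma_i\,\mathrm{Enc}(0,a)_i$ over that group. If $a\ne0$, then $\mathrm{Enc}(0,a)$ is nonzero on at least $\delta_1n$ groups, where $\delta_1\triangleq\delta_0/\lceil1/\epsilon\rceil$. For uniform $\sigma$ and every $y$, it follows that
\begin{equation}\label{eq:hash}
\Prob[\Phi_\sigma a=y]\le2^{-\delta_1n}.
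\end{equation}
Reversing the XOR circuit of $\Phi_\sigma$ computes its transpose in time $O(n)$.

The codeword $v$ is a $\mu\times n$ binary array whose columns are the symbols. Two rows encode a uniform seed $\sigma$ with $\mathrm{Enc}$. Each other row carries $n'-r$ message bits $w$, as $\mathrm{Enc}(\varrho,\,w+\Phi_\sigma^{\mathsf{T}}\varrho)$ with a fresh uniform $\varrho\in\mathbb{F}_2^r$. Decoding the rows one by one corrects $\delta_0n$ wrong symbols and recovers the message.

Fix $\mathcal{A}$. Each of the $2^{|\mathcal{A}|}$ sums of coordinates in $\mathcal{A}$ of a message row has the form
\[
\langle y,\varrho\rangle+\langle a,w+\Phi_\sigma^{\mathsf{T}}\varrho\rangle=\langle y+\Phi_\sigma a,\varrho\rangle+\langle a,w\rangle,
\]
where $(y,a)$ depends only on the chosen sum. Its law is independent of $w$ unless $a\ne0$ and $\Phi_\sigma a=y$. By \eqref{eq:hash}, this exception occurs for some sum with probability at most $2^{|\mathcal{A}|-\delta_1n}$. For every other seed, the laws of all these sums, and hence the law of the row on $\mathcal{A}$, are independent of $w$. The rows are independent given $\sigma$, which proves the lemma.

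\section{Proof of Lemma \ref{lem:inner}}\label{app:inner}
Draw the codewords independently from $q_U^\ell$. For fixed $d$ there are $2^{O(\ell)}$ requirements, so it suffices to show that each fails with probability $2^{-\Omega(\ell^2)}$. Put
\[
w_\omega(u)\triangleq J^{-1}2^{L(u,\omega)}\mathbf{1}\{L(u,\omega)\le\theta\}.
\]
Then $w_\omega(u)\le2^{-\epsilon\ell}$ and $J\,q(u)\,w_\omega(u)\le q(u|\omega)$.

For (1), $\nu_{\omega,m}(E)$ is a sum of $J$ independent terms in $[0,2^{-\epsilon\ell}]$. Its mean is $q(E\cap\{L\le\theta\}|\omega)\le1$. By the Chernoff bound, it deviates by more than $\delta$ with probability at most $2\exp(-\delta^22^{\epsilon\ell}/3)$.

For (2), \eqref{eq:pack} and Markov's inequality show that the expected number of predictable indices is at most $\delta\le1$. The indices are predictable independently of one another. So there are $\ell^2$ or more with probability at most $1/(\ell^2)!$.

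For (3), let $G(u_1,\dots,u_r,u')$ be the product of $\prod_tw_{\omega^t}(u_t)$, the indicator $\mathbf{1}\{\psi(u')\le\delta\}$, and the probability that $(u',y^*)\in\cT$ when $y^t\sim q(\cdot|u_t,\omega^t)$ independently. The mass in question is at most
\[
\Sigma\triangleq\sum G(\cw_{e_1},\dots,\cw_{e_r},\cw_e),
\]
where the sum is over $e_t$ in $m_t$ and $e\notin\{e_1,\dots,e_r\}$. The $r+1$ indices in each term are distinct.

Fix any subset of the arguments of $G$. Average each other argument over $q_U^\ell$, and multiply by the size of its index range, which is $J$ or $|\mathcal{E}|$. The result is at most $\delta$ in every case:
\begin{itemize}
\item If $u'$ is averaged, \eqref{eq:pack} gives a factor $\delta^2$, and every other argument gives a factor of at most one.
\item If $u'$ and some $u_t$ are fixed, the latter gives a factor of at most $2^{-\epsilon\ell}$.
\item If only $u'$ is fixed, the result is at most $\psi(u')\mathbf{1}\{\psi(u')\le\delta\}$.
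\end{itemize}
Now expand $\mathbb{E}[\Sigma^\ell]$ and sum over the last of the $\ell$ tuples of indices. Each index in that tuple is either one of the at most $(r+1)\ell$ indices used earlier, or is new and has an independent codeword. Conditionally on the earlier codewords, this sum therefore has mean at most $((r+1)\ell+1)^{r+1}\delta$. Iterating and applying Markov's inequality gives
\[
\Prob[\Sigma>\sqrt\delta]\le\Big(((d+1)\ell+1)^{d+1}\sqrt\delta\Big)^{\ell}=2^{-\Omega(\ell^2)} .
\]

\section{Proof of Lemma \ref{lem:regular}}\label{app:regular}
Under $\Prob_0$, given the past, a probe $a$ at a position with history $h$ has outcome law $q(\cdot|h,a)$. Fix $(h,a,z)$. The number of positions whose history begins with $(h,a,z)$, minus $q(z|h,a)$ times the number whose history begins with $(h,a)$, is a martingale with at most $DN$ bounded increments.

By compactness, there is $\zeta'>0$ such that every law on $\Omega$ that is within $\zeta'$ of $\cK$ and satisfies \eqref{eq:flow} to within $\zeta'$ is within $\zeta$ of $\cQ$. By Azuma's inequality, the type of $\omega^N$ is thus within $\zeta$ of $\cQ$, except with probability $2^{-\Omega(N)}$. In that case the final values of $F_\beta$ sum to at most $N(I_E+\epsilon)$.

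Since the divergence is convex, each $F_\beta$ is a submartingale. Let $M_\beta$ be its martingale part, whose increments are bounded by $C$. For every $t$,
\[
F_\beta(t)-F_\beta(\mathrm{end})\le M_\beta(t)-M_\beta(\mathrm{end}).
\]
For each box, fix a number $t_\beta\in\{0,\dots,D\ell\}$, and evaluate the right side after $t_\beta$ probes in that box, or at the end if there are fewer. The sum over $\beta$ is then a martingale sum with at most $DN$ increments, because whether a probe is counted is known before its outcome. It exceeds $\epsilon N$ with probability at most $\exp(-\epsilon^2N/(2DC^2))$.

There are $(D\ell+1)^n=2^{N\log(D\ell+1)/\ell}$ choices of $(t_\beta)_\beta$. For large $\ell$, the union bound over these choices leaves a positive exponent that does not depend on $d$ or $b$. Outside these events, $\sum_\beta\max_tF_\beta(t)\le N(I_E+2\epsilon)$, and the view is regular.

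\end{document}
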